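# Doppler Resonance in Analog Federated Learning: A Line of Sight Raises the Number of Devices FedSplit Needs from $\kappa^{1/2}$ to $\kappa^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the Doppler spectrum of the uplink affects the over-the-air FedSplit algorithm of Xia et al., in which devices in a deep fade stay silent but keep updating. For least-squares losses with condition number $\kappa$, we determine how many devices are needed to keep the local models bounded. The answer is $\kappa^{H+o(1)}$, where $H$ is the Hurst exponent of a device's on/off sequence at its strongest frequency, assumed to be neither $0$ nor $\pi$. Above this number, the iterates are bounded in probability and their transient decays at an accelerated rate. Below it, they can diverge exponentially with probability one, even when all devices share a minimizer. Under Clarke's model, Rayleigh fading requires $\kappa^{1/2+o(1)}$ devices, whereas Rician fading requires $\Theta(\kappa^{3/4})$ for every positive Rician factor.

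## I. Introduction

Over-the-air computation (AirComp) lets a federated learning server obtain the average of many local models from one simultaneous transmission. Since weak channels are expensive to invert, devices whose gain falls below a threshold are usually silenced [3]. The fading therefore decides who is heard in each round. Physical fading has memory, so it is natural to ask what that memory does to the learning algorithm.

FedSplit [2] needs only $O(\sqrt\kappa\log(1/\epsilon))$ rounds over ideal links. Xia et al. [1] combined it with threshold-based AirComp and argued that its robustness to ill-conditioning survives. Their analysis assumes bounded local models and uses only the one-round distribution of the selected set. Related splitting methods have been analyzed under independent noise and sampling [4], [5], and the authors of [6] observed that inexact local solvers can make FedSplit diverge. These works do not address the spectrum of the fading.

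General participation patterns have been studied for gradient methods [7], [8]. For heavy-ball momentum, the authors of [9], [10] obtained batch-size conditions under independent sampling. Closest in mechanism is [11], which showed that periodic covariate shift can destabilize momentum through parametric resonance. In wave physics, weak-disorder theory similarly relates growth to the spectrum of the disorder at twice the wave frequency [12]. However, that formula breaks down where the spectrum is infinite, as Clarke's is at the Doppler frequency.

In this paper, we prove matching stability and divergence bounds for the algorithm of [1], including its power control and receiver noise. We assume neither a Markov property nor a mixing rate. To our knowledge, these are the first bounds relating the fading spectrum to the stability of a splitting method. The stability proof combines a symmetry of FedSplit with Carleman's resolvent inequality. The divergence proof adapts Herman's subharmonicity method [13], an identity from Kotani theory [14], the regularization of Lyapunov exponents by noise [15], and Young's integration estimate [16].

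*Notations:* A collection $\Theta=(\theta_n)_{n\le N}$ has norm $\|\Theta\|^2=N^{-1}\sum_n\|\theta_n\|^2$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Positive constants $c,C$ may depend on the dimension, fading law, threshold and noise level. They do not depend on $N$, $\kappa$ or the losses.

## II. System Model and Problem Formulation

### A. Federated Optimization

A server and $N$ devices minimize $\sum_n f_n$ over $\mathbb R^d$, where
$$f_n(\theta)=\tfrac12\theta^\top Q_n\theta-b_n^\top\theta,\qquad \ell I\preceq Q_n\preceq LI,\qquad \kappa=L/\ell\ge2. \tag{1}$$

### B. FedSplit

On receiving the global model $\hat\theta^t$, each device computes
$$\theta_n^{t+1}=\theta_n^t+2\big(\operatorname{prox}_{sf_n}(2\hat\theta^t-\theta_n^t)-\hat\theta^t\big),\qquad s=1/\sqrt{\ell L}.$$
For the losses (1), this reads
$$\theta_n^{t+1}=qR_n(2\hat\theta^t-\theta_n^t)+\mathbf c_n,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \t\tag{2}$$
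where $qR_n=(I-sQ_n)(I+sQ_n)^{-1}$ and $\mathbf c_n=2s(I+sQ_n)^{-1}b_n$. As $Q_n$ varies, $R_n$ ranges over all symmetric matrices of norm at most one.

**Theorem 1** ([2]). *If $\hat\theta^t$ is the exact average of the local models, then $\|\Theta^t-\Theta^*\|\le q^t\|\Theta^0-\Theta^*\|$ for a fixed point $\Theta^*$ whose average minimizes $\sum_nf_n$.*

*Remark 1:* The factor $q$ is the only guaranteed damping. When $R_n^2=I$, FedSplit is an oscillator that rings for about $\sqrt\kappa$ rounds, at frequencies determined by the data.

### C. Communication Protocol

Device $n$ has channel coefficient $h_n^t$ in round $t$. For a threshold $\gamma>0$, let
$$\beta_n^t=\mathbf 1\{|h_n^t|\ge\gamma\},\qquad B_t=\sum_n\beta_n^t,\qquad p=\mathbb E\beta_n^t.$$
As in [1], the selected devices invert their channels and use the largest common gain allowed by the power limit $P_0$. The receiver noise has variance $\sigma_w^2$, and the downlink is error-free.

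### D. AirComp Based FedSplit Algorithm

The server rescales the real part of its observation and broadcasts
$$\hat\theta^t=\frac1{B_t}\sum_n\beta_n^t\theta_n^t+\frac{\sigma}{B_t}\max_{n:\,\beta_n^t=1}\frac{\|\theta_n^t\|}{|h_n^t|}\,w^t. \tag{3}$$
Here $\sigma^2=\sigma_w^2/(2P_0)>0$, and the $w^t\sim\mathcal N(0,I_d)$ are independent of each other and of the channels. All devices, selected or not, then apply (2). This is Algorithm 1 of [1]. In a round with $B_t=0$, nothing is updated.

Let $N_c(\kappa)$ be the least integer such that $(\Theta^t)_{t\ge0}$ is bounded in probability for every $N\ge N_c(\kappa)$, every problem (1) and every initialization. Our problem is to determine $N_c(\kappa)$.

## III. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The sequences $(h_n^t)_{t\in\mathbb Z}$ are independent copies of a stationary process that is mixing in the sense of ergodic theory, and $0<p<1$.

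Define
$$V(T,\omega)=\mathbb E\Big|\sum_{t=0}^{T-1}(\beta_1^t-p)e^{-i\omega t}\Big|^2,\qquad V(T)=\max_\omega V(T,\omega).$$
Parseval's identity gives $V(T)\ge p(1-p)T$.

**Assumption 2.** For some $H\in[\frac12,1)$ and $\omega_*\in(0,\pi)$, both $V(T)$ and $V(T,\omega_*)$ equal $T^{2H+o(1)}$ as $T\to\infty$.

Fading that is independent across rounds has $H=1/2$. A larger $H$ means that outages recur coherently at frequency $\omega_*$.

### B. Main Results

**Theorem 2.** *Let Assumption 1 hold, and put*
$$S(\kappa)=\sum_{T\in\{1,2,4,\dots\},\ T\le\sqrt\kappa}\frac{V(T)}{T}\log\frac{2\sqrt\kappa}{T}.$$
*There is a constant $C_0$ such that, if $N\ge C_0\sqrt\kappa\,S(\kappa)$, every problem (1) satisfies*
$$\|\Theta^t\|\le \mathcal Y_t\big(e^{-t/(4\sqrt\kappa)}\|\Theta^0\|+\|\mathbf c\|\big),$$
*where the variables $\mathcal Y_t$ are bounded in probability, uniformly in $t$, $\Theta^0$ and $\mathbf c$.*

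*Proof:* See Appendix A.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $d\ge4$. For every $\epsilon>0$, all $N\ge N_0(\epsilon)$ and all $\kappa\ge2$, there are a problem (1) with all $b_n=0$ and a common initial model such that*
$$\liminf_{t\to\infty}\frac1t\log\|\Theta^t\|\ge N^{-1/(2H)-\epsilon}-\frac3{\sqrt\kappa}\qquad\text{almost surely}.$$
*If $cT^{3/2}\le V(T,\omega_*)\le V(T)\le CT^{3/2}$ for large $T$, the first term on the right can be replaced by $c'N^{-2/3}$ for a constant $c'>0$.*

*Proof:* See Appendix B.

Assumption 2 gives $S(\kappa)\le\kappa^{H-1/2+o(1)}$, so the two theorems match.

**Corollary 1.** *Under Assumptions 1 and 2, for fixed $d\ge4$,*
$$N_c(\kappa)=\kappa^{H+o(1)}.$$

*Remark 2:* The boundedness assumed in [1] therefore does not follow from strong convexity and smoothness, even for independent fading. The divergence also reaches the global model, because $\|\theta_n^{t+1}\|\le q(2\|\hat\theta^t\|+\|\theta_n^t\|)$ when $b_n=0$.

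## IV. Application to Standard Fading Models

In Clarke's model [17] with a static direct path,
$$h_n^t=\frac{\sqrt K+g_n^t}{\sqrt{K+1}},$$
where $K\ge0$ is the Rician factor. The $g_n$ are independent stationary circular Gaussian processes with covariance
$$J_0(\omega_Dt)=\int_{-\omega_D}^{\omega_D}\frac{e^{i\alpha t}\,d\alpha}{\pi\sqrt{\omega_D^2-\alpha^2}},\qquad 0<\omega_D<\pi. \tag{4}$$
Since $|J_0(\omega_Dt)|\le C(1+|t|)^{-1/2}$, these processes are mixing. Mehler's formula gives
$$\operatorname{Cov}(\beta_1^0,\beta_1^t)=\sum_{j\ge1}a_jJ_0(\omega_Dt)^j,\qquad \sum_{j\ge1}a_j=p(1-p), \tag{5}$$
where $a_j\ge0$ is the squared norm of the degree-$j$ Hermite component of $\beta_1^0$. As usual for functions of Gaussian processes, the first nonzero term is decisive [18].

Each term of (5) is itself a covariance. If its spectral measure gives mass $m$ to an interval of length $1/T$ containing $\omega$, then $V(T,\omega)\ge mT^2/4$.

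### A. Rayleigh Setting

For $K=0$, the selection rule is even in $g$, so $a_1=0$. The covariance is then $O(1/|t|)$, and $V(T)\le CT\log(2T)$.

Also $a_2>0$, because $\beta$ is positively correlated with $|g|^2$. The self-convolution of the density in (4) is bounded below near $\omega_D$, so $V(T,\omega_D)\ge cT$. Hence $H=1/2$, and for $d\ge4$,
$$\kappa^{1/2-o(1)}\le N_c(\kappa)\le C\sqrt\kappa\,\log^3\kappa.$$

### B. Rician Setting

For $K>0$, changing $\operatorname{Re}g$ from $x>0$ to $-x$ reduces $|h|$ and crosses the threshold with positive probability. Thus $\mathbb E[\beta\operatorname{Re}g]>0$, and $a_1>0$.

The measure in (4) gives mass at least $cT^{-1/2}$ to $[\omega_D-1/T,\omega_D]$, so $V(T,\omega_D)\ge cT^{3/2}$. The decay of $J_0$ gives $V(T)\le CT^{3/2}$, and therefore $S(\kappa)\le C\kappa^{1/4}$. For $d\ge4$ and large $\kappa$,
$$c\,\kappa^{3/4}\le N_c(\kappa)\le C\,\kappa^{3/4}.$$

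The direct path beats against the scattered paths, which transfers the singular edge of the Doppler spectrum to the outage sequence. The gap between the two settings persists when their thresholds are chosen to give the same outage probability.

## V. Conclusion

In this paper, we showed that the spectrum of the outages determines how many devices AirComp based FedSplit needs. Under Clarke's model, any direct path raises the exponent of $\kappa$ from $1/2$ to $3/4$. The results are asymptotic and assume a common fading law, including a common Doppler frequency. Stability is proved for least squares and in probability, and we claim no bound on the expected loss.

## Appendix A: Proof of Theorem 2

Write $r=\sqrt q=e^{-\eta}$, so that $\kappa^{-1/2}\le\eta\le\frac32\kappa^{-1/2}$, and write $S=S(\kappa)$. Let $\mathcal F_t$ be generated by all the channels and by the $w^j$ with $j<t$.

### Step 1: A smoothing kernel

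Let $\mu$ be the spectral measure of $\beta_1^t-p$. For $|\omega|\le\pi$, put
$$k(\omega)=|1-re^{i\omega}|^{-1}\le C/(\eta+|\omega|).$$
Integrals of functions on the circle use $d\omega/2\pi$. Splitting the convolution according to which argument is closer to zero gives
$$(k*k)(\omega)\le C\int_0^\infty\frac{d\alpha}{(\eta+\alpha)(\eta+|\omega|+\alpha)}=C\,\frac{\log(1+|\omega|/\eta)}{|\omega|}.$$
An arc of length $1/T$ has $\mu$-mass at most $4V(T)/T^2$. Summing over dyadic distances yields
$$\|k*k*\mu\|_\infty\le CS,\qquad \|k\|_1^2\le CS,\qquad \|k*k\|_\infty\le C/\eta. \tag{6}$$
The second bound follows from the first by averaging over the circle.

### Step 2: The response to an aggregation error

Let $\mathbf 1$ copy a vector to all devices, and let $P$ be the orthogonal projection onto its range. Put $J=2P-I$, $R=\operatorname{diag}(R_n)$ and $U=RJ$, so that $\|U\|\le1$.

Set $\varepsilon_n^t=N\beta_n^t/B_t-1$, with $\varepsilon_n^t=0$ in empty rounds. The noise in (3) can be written as $w^t\langle\varphi_t,\Theta^t\rangle$, where $\varphi_t$ is an $\mathcal F_t$-measurable multiple of $\Theta^t$ and $\|\varphi_t\|\le\sigma\sqrt N/(\gamma B_t)$. A nonempty round is then
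$$\Theta^{t+1}=qU(I+2\,\mathbf 1\Xi_t)\Theta^t+\mathbf c,\qquad \Xi_t\Theta=\frac1N\sum_n\varepsilon_n^t\theta_n+w^t\langle\varphi_t,\Theta\rangle. \tag{7}$$
Both $\Xi_t$ and the linear part of any round have norm at most
$$C\sqrt N(1+\|w^t\|). \tag{8}$$
Define $G(\zeta)=\sum_{j\ge1}G_j\zeta^j$, where $G_j=2(rU)^j\mathbf 1$.

**Lemma 1.** *There is a nonzero positive measure $\lambda$ of mass at most $C$ such that $\|G(e^{i\omega})\|_F\le\Lambda(\omega):=(k*\lambda)(\omega)$.*

*Proof:* For a coordinate vector $e$, let $X=(I-re^{i\omega}U)^{-1}\mathbf 1e$. Pairing the equation $X-\mathbf 1e=re^{i\omega}RJX$ with $JX$ gives
$$2\|PX\|^2-\|X\|^2-\langle X,\mathbf 1e\rangle=re^{i\omega}\langle JX,RJX\rangle.$$
The last inner product is real because $R$ is symmetric. Multiply by $e^{-i\omega}$ and take imaginary parts to obtain
$$|\sin\omega|\,\big|2\|PX\|^2-\|X\|^2\big|\le\|PX\|.$$
Since $\|PX\|\le\|X\|\le1/(1-r)$, it follows that
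$$\|X\|\le2\|PX\|+\min\Big\{\frac1{|\sin\omega|},\frac1{1-r}\Big\}\le2\|PX\|+3k(\omega)+3k(\omega-\pi).$$

By the Sz.-Nagy dilation theorem, for unit vectors $x,x'$ the numbers $\langle x',U^jx\rangle$, $j\ge0$, are Fourier coefficients of a complex measure of total variation at most one. Each of the $d$ coordinates of $PX$ is therefore bounded by $k$ convolved with a positive measure of mass at most one. Now use $\|G(e^{i\omega})e\|\le2\|X\|$ and sum over $e$. ∎

The function $\Lambda$ is smooth and positive, with $\max\Lambda/\min\Lambda\le C/\eta$. Let $O(\zeta)=\sum_{j\ge0}o_j\zeta^j$ be the outer function with $|O|^2=\Lambda$ on the circle. Both $O$ and $1/O$ are bounded and analytic in the disc. Put $\Gamma=G/O=\sum_{j\ge1}\Gamma_j\zeta^j$, so that $\|\Gamma\|_F^2\le\Lambda$ on the circle.

### Step 3: Growth over one window

Take a window of $W=N^2$ rounds, labelled from zero, and let $\Phi$ be the product of their linear parts. Call the window good if $B_t\ge Np/2$ throughout. It is bad with probability at most $We^{-cN}$.

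On a good window, consider
$$y^{t+1}=rU(I+2\,\mathbf 1\Xi_t)y^t,\qquad \xi^t=\Xi_ty^t.$$
Then $\Phi y^0=e^{-\eta W}y^W$, and
$$y^t=(rU)^ty^0+\sum_{j<t}G_{t-j}\xi^j.$$
Let $\mathsf O$ be the lower triangular Toeplitz matrix of $O$, and put $f^t=\Xi_t(rU)^ty^0$. Applying $\Xi_t$ and then $\mathsf O$ gives
$$(I-\mathsf A)\mathsf O\xi=\mathsf Of,\qquad \mathsf A_{t,t'}=\sum_{t'<j\le t}o_{t-j}\,\Xi_j\Gamma_{j-t'}.$$

The matrix $\mathsf A$ is strictly lower triangular. Hence the singular values $s_i$ of $I-\mathsf A$ satisfy $\prod_is_i=1$ and $\sum_i(s_i^2-1)=\|\mathsf A\|_F^2$. Applying $x\le e^{x-1}$ to all but the smallest $s_i^2$ gives Carleman's inequality,
$$\|(I-\mathsf A)^{-1}\|^2\le\exp(1+\|\mathsf A\|_F^2).$$

Split $\mathsf A=\mathsf A^{\rm sel}+\mathsf A^{\rm rec}$ according to the two terms of $\Xi_t$. We have $\|\mathsf O\|\|\mathsf O^{-1}\|\le C\eta^{-1/2}$, and the hypothesis gives $\eta\ge1/N$. Together with (8), this shows that $Z=\max\{-\eta W,\log\|\Phi\|\}$ satisfies
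$$Z\le-\eta W+C\log N+\log\Big(1+\sum_t\|w^t\|\Big)+\|\mathsf A^{\rm sel}\|_F^2+\|\mathsf A^{\rm rec}\|_F^2. \tag{9}$$

The receiver terms are martingale differences. On a good window $\|\varphi_t\|^2\le C/N$, so Parseval's identity and (6) give
$$\mathbb E\big[\|\mathsf A^{\rm rec}\|_F^2\mid\mathcal F_0\big]\le\frac{CW}N\|\Lambda\|_1^2\le\frac{CWS}N.$$

For the selection terms, exchangeability and $\sum_n\varepsilon_n^t=0$ imply
$$\mathbb E[\varepsilon_n^t\varepsilon_{n'}^{t'}]=\frac{N\delta_{nn'}-1}{N-1}\,\mathbb E[\varepsilon_1^t\varepsilon_1^{t'}].$$
If $\mu_\varepsilon$ is the spectral measure of $\varepsilon_1^t$, Parseval's identity therefore gives
$$\mathbb E\|\mathsf A^{\rm sel}\|_F^2\le\frac W{N-1}\iint\Lambda(\omega)\Lambda(\omega+\alpha)\frac{d\omega}{2\pi}\,\mu_\varepsilon(d\alpha)\le\frac{CW}N\|k*k*\mu_\varepsilon\|_\infty.$$
By binomial concentration, $\varepsilon_1^t$ differs from $(\beta_1^t-p)/p$ by a stationary sequence with second moment at most $C/N$. Thus $\mu_\varepsilon$ is at most $2\mu/p^2$ plus a measure of mass $C/N$. By (6),
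$$\mathbb E\|\mathsf A^{\rm sel}\|_F^2\le CW\Big(\frac SN+\frac1{N^2\eta}\Big).$$

Using (8) on bad windows, we obtain $\mathbb E[Z\mid\mathcal F_0]\le\bar Z$, where
$$\bar Z=-\eta W+C\log N+CWS/N+\|\mathsf A^{\rm sel}\|_F^2+CW\log N\cdot\mathbf 1_{\rm bad}.$$
This variable depends only on the channels in the window. Since $S\ge c$, a sufficiently large $C_0$ ensures $\mathbb E\bar Z\le-\eta W/2$ and $\eta W>4$.

### Step 4: Joining the windows

By (8), $\mathbb E[Z^2e^{|Z|}\mid\mathcal F_0]$ has a deterministic bound. For a small $a\in(0,1]$ depending on $N$, Taylor's formula gives
$$\mathbb E[e^{aZ}\mid\mathcal F_0]\le e^{a(\bar Z+1)}.$$

Let $\Phi(t,j)$ be the product of the linear parts over $[j,t)$. By (7), the inequality in the theorem holds with
$$\mathcal Y_t=\sum_{j=0}^te^{\eta(t-j)/4}\|\Phi(t,j)\|.$$
Count windows backwards from $t$, and call their variables $\bar Z_1,\bar Z_2,\dots$. Successive conditioning, with (8) for an incomplete window, gives
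$$\mathbb E[\mathcal Y_t^a\mid\text{channels}]\le C_N\sum_{j\ge0}\exp\Big(a\sum_{l=1}^j(\bar Z_l+1+\eta W/4)\Big).$$
The right side is almost surely finite by the ergodic theorem. Its law does not depend on $t$, $\Theta^0$ or $\mathbf c$. The conditional Markov inequality completes the proof. ∎

## Appendix B: Proof of Theorem 3

We construct an analytic family of problems, prove excess growth at a complex value of its parameter, and deduce growth at some real value. Throughout, $N$ is sufficiently large.

### Step 1: The family of problems

Identify $\mathbb R^4$ with $\mathbb C^2$. If $d>4$, take $R_n=0$ and zero initial values in the remaining coordinates, which then stay zero in every local model.

Let $\psi_*=\omega_*/2$ and $\Delta=N^{-2/5}$. Choose signs $\chi_n\in\{\pm1\}$ whose average is $\bar u=\cos\psi_1$, with $\psi_1-\psi_*\in[2\Delta,3\Delta]$. Each sign occurs at least $cN$ times. For complex $\psi$ with $|\psi-\psi_*|\le\Delta$, put
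$$\alpha=\frac{\sin\psi}{\sin\psi_1},\qquad R_n=\sqrt{1-\alpha^2}\,\Sigma_1+\chi_n\alpha\,\Sigma_3,$$
where $\Sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\Sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$.

The number $1-\alpha^2$ has positive real part and size $O(\Delta)$, so $R_n$ is holomorphic in $\psi$. Also $R_n^2=I$. For real $\psi$, each $R_n$ is real symmetric and defines a problem (1) with $b_n=0$.

Let $u_t=B_t^{-1}\sum_n\beta_n^t\chi_n$ and $\bar R_t=\sqrt{1-\alpha^2}\,\Sigma_1+u_t\alpha\Sigma_3$. For real $\psi$, substitution in (2) and (3) shows that
$$\theta_n^t=q^{\nu_t}(R_nx-x'),\qquad X^t=(x,x')\in\mathbb C^4,$$
where $\nu_t\le t$ counts nonempty rounds and
$$X^{t+1}=M_tX^t+2\varsigma_t\,\iota w^t,\qquad M_t=\begin{pmatrix}2\bar R_t&-I\\I&0\end{pmatrix}. \tag{10}$$
Here $\iota w=(w,0)$ and
$$\varsigma_t=\frac\sigma{B_t}\max_{n:\,\beta_n^t=1}\frac{\|R_nx-x'\|}{|h_n^t|}.$$
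In empty rounds, set $M_t=I$ and $\varsigma_t=0$. A common initial model $\theta^0\ne0$ corresponds to $X^0=(0,-\theta^0)$.

For real $\psi$ we have $\|M_t^{\pm1}\|\le3$. The two values of $R_n$ differ by $2\alpha\Sigma_3$, so $\max_n\|R_nx-x'\|$ is comparable to $\|X^t\|$. In particular,
$$\|\Theta^t\|\ge c\,q^t\|X^t\|,\qquad \log(1/q)\le3/\sqrt\kappa. \tag{11}$$

### Step 2: Reduction to a finite window

**Lemma 2.** *For real $\psi$ and $W\le2N^2$, almost surely,*
$$\liminf_{t\to\infty}\frac1t\log\|X^t\|\ge\frac{\mathbb E\log\|M_{W-1}\cdots M_0\|-C\log N}{W+2}.$$

*Proof:* By subharmonicity, the average of $\log\|a+e^{i\vartheta}b\|$ over $\vartheta$ is at least both $\log\|a\|$ and $\log\|b\|$. The noise is circular, so every $\mathcal F_t$-measurable complex matrix $A$ satisfies
$$\mathbb E[\log\|AX^{t+1}\|\mid\mathcal F_t]\ge\max\big\{\log\|AM_tX^t\|,\ \log(\varsigma_t\|A\iota\|)-C\big\}. \tag{12}$$

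Put $M=M_{W+1}\cdots M_2$. Outside a channel event $\mathcal E$ of probability $Ce^{-cN}$, rounds $0$ and $1$ each select a device of each sign with $|h_n^t|\le C$. In that case $\varsigma_t\ge c\|X^t\|/N$ for $t=0,1$. Moreover,
$$(x,x')=\iota(x-2\bar R_1x')+M_1\iota x',$$
so $\|M\|\le4\max\{\|M\iota\|,\|MM_1\iota\|\}$.

Apply (12) backwards in time. Use its second term in round $1$ or round $0$, according to which norm is larger, and its first term in all other rounds. On $\mathcal E$, use only the first term. This gives
$$\mathbb E\Big[\log\frac{\|X^{W+2}\|}{\|X^0\|}\,\Big|\,\mathcal F_0\Big]\ge\log\|M\|-C\log N-CW\mathbf 1_{\mathcal E}.$$
The same bound holds for each later block of $W+2$ rounds.

The one-round increments of $\log\|X^t\|$ have bounded conditional second moments. For the upper tail, use $\varsigma_t\le C\|X^t\|$. For the lower tail, project onto $M_tX^t$ and use $\mathbb P(|1+bg|\le x)\le Cx^2$, which holds for a standard complex Gaussian $g$, all $b$, and $x\le1/2$.

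The martingale strong law and the ergodic theorem prove the claim at block endpoints. The Borel–Cantelli lemma covers the intermediate times. ∎

### Step 3: From a complex parameter to a real one

Let $N^2\le W\le2N^2$, and define
$$v_t=\frac{u_t-\bar u}{\sin\psi_*},\qquad \tilde v_t=\frac{\sum_n(\chi_n-\bar u)(\beta_n^t-p)}{Np\sin\psi_*}.$$
Then $v_t=\tilde v_tNp/B_t$ in nonempty rounds. Let $\mathcal G_0$ be the event that, for all $0\le t<W$,
$$|B_t-Np|\le\sqrt N\log N,\qquad |\tilde v_t|\le N^{-1/2}\log N.$$
Hoeffding's inequality gives $\mathbb P(\mathcal G_0^c)\le e^{-c\log^2N}$. On $\mathcal G_0$ we have $|v_t-\tilde v_t|\le C\log^2N/N$.

On this event, the matrices $M_t$ propagate the recursion $x^{t+1}+x^{t-1}=2\bar R_tx^t$. The average $\bar R$ of all the $R_n$ satisfies $\bar R^2=\cos^2\psi\,I$. Hence
$$\Pi=\tfrac12\big(I+\bar R\Sigma_3/\cos\psi\big)=I+O(\sqrt\Delta)$$
satisfies $\Pi^{-1}\bar R\Pi=\cos\psi\,\Sigma_3$. Substituting $x^t=\Pi\Sigma_3^t\tilde x^t$ gives
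$$\tilde x^{t+1}+\tilde x^{t-1}=2\big(\cos\psi\,I+v_t\sin\psi\,(I+E_t)\big)\tilde x^t,$$
where $E_t$ is deterministic, has period two in $t$, and has norm at most $C\sqrt\Delta$.

Now put $a^t=\tilde x^t-e^{i\psi}\tilde x^{t-1}$, $b^t=\tilde x^t-e^{-i\psi}\tilde x^{t-1}$ and $Y^t=(a^t,b^t)$. Then
$$Y^{t+1}=\big(I+iv_t\,\mathsf N\otimes(I+E_t)\big)D(\psi)Y^t, \tag{13}$$
where $\mathsf N=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$ and $D(\psi)=\operatorname{diag}(e^{-i\psi}I,e^{i\psi}I)$. These changes of coordinates and their inverses have bounded norms.

Let $\mathcal G\subseteq\mathcal G_0$ be a channel event that does not depend on $\psi$, and set
$$\mathcal L(\psi)=W^{-1}\mathbb E\big[\mathbf 1_{\mathcal G}\log\|M_{W-1}\cdots M_0\|\big].$$
This function is continuous and subharmonic. Let $\mathcal L^*$ be its maximum over real $\psi\in[\psi_*-\Delta,\psi_*+\Delta]$. Since $|\det M_t|=1$, the logarithm is nonnegative, so removing $\mathbf 1_{\mathcal G}$ can only increase the expectation. By Lemma 2 and (11), it suffices to bound $\mathcal L^*$ from below.

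On the upper half-disc, (13) gives $\mathcal L(\psi)-\operatorname{Im}\psi\le CN^{-1/2}\log N$. Seen from $\psi_*+iy$, the semicircle has harmonic measure $\frac4\pi\arctan(y/\Delta)$. The maximum principle therefore gives, for $0<y<\Delta$,
$$\mathcal L^*\ge\mathcal L(\psi_*+iy)-y-CyN^{-1/10}\log N. \tag{14}$$

### Step 4: Estimates at the complex parameter

For a small $\varrho>0$ chosen below, let $T$ be the largest power of two with $T^{2H}\le N\varrho^2$. Set $y=\varrho^2/T$ and $\psi=\psi_*+iy$, and take $W$ divisible by $2T$.

*An increasing quadratic form.* Let $\mathcal Q(Y)=\|a\|^2-\|b\|^2$, and write $m_t=\|b^t\|/\|a^t\|$. Call (13) *ideal* when $E_t$ is replaced by zero. The matrix $I+iv\,\mathsf N\otimes I$ preserves $\mathcal Q$ for real $v$. An ideal step thus gives
$$\mathcal Q(Y^{t+1})=e^{2y}\|a^t\|^2-e^{-2y}\|b^t\|^2.$$
If $\mathcal Q(Y^t)>0$, it follows that
$$\mathcal Q(Y^{t+1})\ge\mathcal Q(Y^t)+y\|Y^t\|^2,\qquad \log\frac{\mathcal Q(Y^{t+1})}{\mathcal Q(Y^t)}\ge2y+ym_t^2. \tag{15}$$
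We will show that resonance keeps $m_t$ from being too small.

*Fourier sums.* For an integer interval $\mathcal I$, put $F_{\mathcal I}(\omega)=\sum_{t\in\mathcal I}\tilde v_te^{-i\omega t}$. This is a sum of $N$ independent centered variables, each bounded by $C|\mathcal I|/N$, and
$$cV(|\mathcal I|,\omega)/N\le\mathbb E|F_{\mathcal I}(\omega)|^2\le CV(|\mathcal I|,\omega)/N. \tag{16}$$

Replace $E_t$ in (13) by $\tau E_t$, where $\tau\in\mathbb C$ and $|\tau|\le\Delta^{-1/2}$. In the rotating coordinates $D(\psi_*)^{-t}Y^t$, which preserve $\|a^t\|$ and $\|b^t\|$, a step on $\mathcal G_0$ is $I+A_t$ with
$$A_t=i\tilde v_t\begin{pmatrix}1&-e^{i\omega_*(t+1)}\\e^{-i\omega_*(t+1)}&-1\end{pmatrix}\otimes(I+\tau E_t)+O(y_1). \tag{17}$$
Here $y_1=y+\log^2N/N$. With $\Omega=\{0,\pm\omega_*\}+\{0,\pi\}$, the periodicity of $E_t$ gives
$$\Big\|\sum_{t\in\mathcal I}A_t\Big\|\le C\max_{\omega\in\Omega}|F_{\mathcal I}(\omega)|+Cy_1|\mathcal I|. \tag{18}$$

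**Lemma 3.** *Partition $2^l$ consecutive indices into intervals of length $2^i$, and let $e_i$ be the sum of $\|\sum_{t\in\mathcal I}A_t\|^2$ over these intervals. Define $r_0=0$ and $r_{i+1}=r_i+e_i+r_i^2$. Then the time-ordered product satisfies*
$$\Big\|\prod_t(I+A_t)-I-\sum_tA_t\Big\|\le r_l.$$

*Proof:* Let $\Phi_{\mathcal I}$ be the product over $\mathcal I$, and let $\mathcal R_{\mathcal I}=\Phi_{\mathcal I}-I-\sum_{t\in\mathcal I}A_t$. If $\mathcal I',\mathcal I''$ are the two halves of $\mathcal I$, then
$$\mathcal R_{\mathcal I}=\mathcal R_{\mathcal I'}+\mathcal R_{\mathcal I''}+(\Phi_{\mathcal I''}-I)(\Phi_{\mathcal I'}-I).$$
Suppose the remainders at level $i$ have total norm at most $r_i$. The product terms then have total norm at most $\frac12\sum_{|\mathcal I|=2^i}\|\Phi_{\mathcal I}-I\|^2\le e_i+r_i^2$. Induction proves the claim. ∎

*Resonance.* Let $\mathcal I=[t,t+T)$ and $m_t\le1$. Suppose $\|\Phi_{\mathcal I}\|\le2$ and its lower left block is within $\delta_1$ of $ie^{-i\omega_*}F_{\mathcal I}(\omega_*)I$. Then
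$$\|b^{t+T}\|\ge(|F_{\mathcal I}(\omega_*)|-\delta_1)\|a^t\|-2\|b^t\|,\qquad \|a^{t+T}\|\le3\|a^t\|.$$
Consequently,
$$|F_{\mathcal I}(\omega_*)|\le\delta_1+2m_t+3m_{t+T}. \tag{19}$$

### Step 5: The general exponent

Take $\varrho=N^{-\delta}$ with fixed $0<\delta<1/30$. Since $2H\ge1$, we have $T/N\le\varrho^2$ and
$$V(j)/N\le N^{o(1)}\varrho^2j/T\qquad(j\le2T).$$
By (16), Bernstein's inequality and a union bound, there is an event $\mathcal G\subseteq\mathcal G_0$ with $\mathbb P(\mathcal G^c)\le e^{-c\log^2N}$ on which
$$|F_{\mathcal I}(\omega)|\le N^{o(1)}\varrho\sqrt{|\mathcal I|/T}$$
for all $\omega\in\Omega$ and all intervals $\mathcal I\subseteq[0,W)$ of length at most $2T$.

Apply Lemma 3 to any such interval, padding with zero matrices if necessary. By (18), every $e_i$ is at most some $\bar e=N^{o(1)}\varrho^2$. There are $O(\log N)$ levels, so induction gives $r_i\le2i\bar e$. Hence, on $\mathcal G$ and uniformly in $\tau$,
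$$\|\Phi_{\mathcal I}(\tau)-I\|\le\tfrac12,\qquad \|\mathcal R_{\mathcal I}(\tau)\|\le N^{o(1)}\varrho^2. \tag{20}$$
In particular, (19) holds for ideal trajectories with $\delta_1=N^{o(1)}\varrho^2$. The Schwarz lemma in $\tau$ also gives
$$\|\Phi_{\mathcal I}(1)-\Phi_{\mathcal I}(0)\|\le C\sqrt\Delta.$$

Consider a block of length $2T$ and a starting vector $Y$ with $\mathcal Q(Y)>0$. By (15) and (20),
$$\mathcal Q(\Phi(0)Y)\ge\tfrac12\varrho^2\|Y\|^2.$$
Replacing the ideal product by the true one therefore keeps $\mathcal Q$ positive and lowers its logarithm by at most $C\sqrt\Delta/\varrho^2$. Combining (15) with the square of (19) gives
$$\log\frac{\mathcal Q(\Phi(1)Y)}{\mathcal Q(Y)}\ge4yT+cy\sum_t|F_{[t,t+T)}(\omega_*)|^2-N^{o(1)}yT\varrho^4-\frac{C\sqrt\Delta}{\varrho^2},$$
where $t$ ranges over the first half of the block.

Start with $\|a^0\|=1$ and $b^0=0$, sum over the blocks, and use $\|Y^W\|^2\ge\mathcal Q(Y^W)$. Assumption 2 and (16) give
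$$\mathbb E\big[\mathbf 1_{\mathcal G}|F_{[t,t+T)}(\omega_*)|^2\big]\ge N^{-o(1)}\varrho^2,$$
since the contribution of $\mathcal G^c$ is smaller than every power of $N$. Thus
$$\mathcal L(\psi_*+iy)\ge y+N^{-o(1)}y\varrho^2-CyN^{-1/5}\varrho^{-4}-C/W.$$

Because $\delta<1/30$, the last two terms and the error in (14) are negligible. Therefore
$$\mathcal L^*\ge N^{-o(1)}\varrho^4/T\ge N^{-1/(2H)-4\delta-o(1)}.$$
Taking $\delta$ small and applying Lemma 2 and (11) proves the first assertion.

### Step 6: The exact order for $H=3/4$

Now take $\mathcal G=\mathcal G_0$ and let $\varrho$ be a small constant, so that $y$ has order $N^{-2/3}$. The constants $c,C$ below do not depend on $\varrho$.

A true step differs from an ideal step by at most
$$C\sqrt\Delta\,|v_t|\le CN^{-7/10}\log N=o(y).$$
The true trajectory therefore satisfies $\mathcal Q(Y^{t+1})\ge e^{2y'}\|a^t\|^2-e^{-2y'}\|b^t\|^2$, and hence (15), with $y'=(1-o(1))y$ in place of $y$. Starting as before, we obtain
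$$\mathcal L(\psi_*+iy)\ge y+\frac y{2W}\sum_{t<W}\mathbb E[\mathbf 1_{\mathcal G_0}m_t^2]-o(y). \tag{21}$$

Write $T=2^l$ and apply Lemma 3 to $[t,t+T)$ with $\tau=1$. By (16), (18) and $V(j)\le Cj^{3/2}$,
$$\mathbb E[\mathbf 1_{\mathcal G_0}e_i]\le C\varrho^2\,2^{(i-l)/2}.$$
By Markov's inequality and a union bound, there is an event $\mathcal H_t\subseteq\mathcal G_0$ of probability at least $1-C\sqrt\varrho$ on which
$$e_i\le\varrho^{3/2}2^{(i-l)/4}\qquad(0\le i\le l).$$
For small $\varrho$, induction gives $r_i\le10\varrho^{3/2}2^{(i-l)/4}$. Hence (19) holds on $\mathcal H_t$ for the true trajectory, with $\delta_1=C\varrho^{3/2}$.

Put $F=F_{[t,t+T)}(\omega_*)$. By (16), $c\varrho^2\le\mathbb E|F|^2\le C\varrho^2$. Its independent summands are bounded by $CT/N=o(1)$, so $\mathbb E|F|^4\le C\varrho^4$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\mathbf 1_{\mathcal H_t}|F|^2]\ge c\varrho^2-C\varrho^{9/4}.$$

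Fix $\varrho$ sufficiently small. Squaring (19) then yields
$$\mathbb E[\mathbf 1_{\mathcal G_0}(m_t^2+m_{t+T}^2)]\ge c\varrho^2\qquad(0\le t<W-T).$$
By (21) and (14), $\mathcal L^*\ge c\varrho^2y$, which has order $N^{-2/3}$. Lemma 2 and (11) prove the second assertion. ∎

## References

[1] S. Xia, J. Zhu, Y. Yang, Y. Zhou, Y. Shi, and W. Chen, "Fast convergence algorithm for analog federated learning," arXiv:2011.06658.

[2] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," arXiv:2005.05238.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," arXiv:1812.11494.

[4] E. Cyffers, A. Bellet, and D. Basu, "From noisy fixed-point iterations to private ADMM for centralized and federated learning," arXiv:2302.12559.

[5] E. Lari et al., "Noise-robust and resource-efficient ADMM-based federated learning," arXiv:2409.13451.

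[6] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, "Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients," arXiv:2102.07053.

[7] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," NeurIPS, 2022.

[8] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832.

[9] R. Bollapragada, T. Chen, and R. Ward, "On the fast convergence of minibatch heavy ball momentum," arXiv:2206.07553.

[10] K. Lee, A. Cheng, E. Paquette, and C. Paquette, "Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions," NeurIPS, 2022.

[11] K. Banman et al., "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," ICLR, 2022.

[12] F. M. Izrailev and A. A. Krokhin, "Localization and the mobility edge in one-dimensional potentials with correlated disorder," *Phys. Rev. Lett.*, vol. 82, 1999.

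[13] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

[14] B. Simon, "Kotani theory for one dimensional stochastic Jacobi matrices," *Commun. Math. Phys.*, vol. 89, 1983.

[15] F. Ledrappier and L.-S. Young, "Stability of Lyapunov exponents," *Ergodic Theory Dynam. Systems*, vol. 11, 1991.

[16] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[17] R. H. Clarke, "A statistical theory of mobile-radio reception," *Bell Syst. Tech. J.*, vol. 47, 1968.

[18] M. S. Taqqu, "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Z. Wahrsch. Verw. Gebiete*, vol. 31, 1975.
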